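\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{df}{Definition}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\mM}{\bm{M}}
\newcommand{\mO}{\bm{\varOmega}}
\newcommand{\mQ}{\bm{Q}}
\newcommand{\mD}{\bm{D}}
\newcommand{\mG}{\bm{G}}
\newcommand{\mPs}{\bm{\Psi}}
\newcommand{\Lam}{\varLambda}
\newcommand{\vx}{\bm{x}}
\newcommand{\xh}{\hat{\bm{x}}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vh}{\bm{h}}
\newcommand{\vr}{\bm{r}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vf}{\bm{f}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vq}{\bm{q}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}

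\title{A Square-Root Law for Greedy Cosparse Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case number of Gaussian measurements needed by the greedy analysis pursuit (GAP) and by its least-residual variants, GALS and GALSR. For every analysis operator we prove a uniform and stable recovery guarantee in terms of its singular values. For a signal in $\RR^n$ with $k$ nonzero analysis coefficients, it requires $\sqrt{nk}$ measurements up to logarithmic factors, both for tight frames and for the two-dimensional finite difference operator. For GALS and GALSR the guarantee is sharp up to an absolute constant for every list of positive singular values. For GAP it is sharp on tight frames up to logarithmic factors. All three pursuits can therefore need polynomially more measurements than $\ell_1$ minimization, whatever stopping criterion is used.
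\end{abstract}

\section{Introduction}
Suppose that a signal $\vx\in\RR^n$ is observed through $m<n$ linear measurements
\begin{equation}
\vy=\mM\vx+\vw,
\end{equation}
where $\mM\in\RR^{m\times n}$ has full row rank and $\vw$ is noise. We ask how large $m$ must be for the greedy pursuits of the analysis model to recover $\vx$.

\subsection{The analysis cosparse model}
The prior in this model \cite{emr,nam} is that $\mO\vx$ has at most $k$ nonzero entries, for a known operator $\mO\in\RR^{p\times n}$. The indices of the zero entries form the cosupport. The operators of most interest are redundant ($p>n$), such as tight frames and the 2D finite difference operator.

Several methods recover such signals from a number of measurements that is nearly linear in $k$. For $\ell_1$ minimization, $O(k\log(ep/k))$ Gaussian measurements suffice with any tight frame \cite{cenr}, and $O(k\,\mathrm{polylog}\,n)$ suffice with 2D differences \cite{nw}. Comparable bounds hold for thresholding in the transform domain of a frame \cite{tdiht}, and for graph-cut iterations with difference operators \cite{xf}. The greedy-like methods of \cite{gnegd} have guarantees when a near-optimal projection onto the cosparse signals is available.

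\subsection{Greedy pursuits for the analysis model}
The pursuits studied here search for the cosupport by deleting rows of $\mO$.

\begin{df}[Estimate and residual]
For a set of rows $\Lam$, the estimate is
\begin{equation}\label{eq:ls}
\xh=\arg\min_{\vu}\|\mO_\Lam\vu\|^2\quad\text{s.t.}\quad\mM\vu=\vy.
\end{equation}
The residual vector $\vr\in\RR^p$ equals $\mO\xh$ on $\Lam$ and vanishes elsewhere. The residual is $E=\|\vr\|^2$.
\end{df}

GAP \cite{nam} starts from $\Lam=\{1,\dots,p\}$ and repeatedly removes a row that maximizes $|\vr(i)|$. Leibovitz and Giryes \cite{lg} proposed two refinements. Greedy analysis least squares (GALS) removes the row that lowers $E$ the most. Its version with replacement (GALSR) first runs GALS down to a prescribed size of $\Lam$. It then alternates between restoring the row that raises $E$ the least and making a GALS removal, for as long as $E$ improves. We allow ties to be broken arbitrarily, and we halt each algorithm if $E=0$.

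These methods perform well in experiments \cite{nam,lg}, but little has been proved about them. GAP has an exact recovery condition that depends on the cosupport \cite{nam}, and we are not aware of a bound on the number of measurements it needs with general frames or 2D differences. GALS and GALSR were introduced without recovery guarantees. Orthogonal matching pursuit (OMP), on which GAP is modeled, needs only $O(k\log n)$ measurements when it may run for more than $k$ iterations \cite{zhang}. One might expect the same in the analysis model.

\subsection{Paper contribution}
We show that the worst-case order for these pursuits is $\sqrt{nk}$ instead. The algorithms are unaffected by a scaling of $\mO$, so we assume $\|\mO\|=1$. Let $1=\sigma_1^2\ge\dots\ge\sigma_n^2\ge0$ be the eigenvalues of $\mO^T\mO$, and define
\begin{equation}\label{eq:mstar}
d(\lambda)=\sum_{j=1}^n\frac{\lambda}{\sigma_j^2+\lambda},\qquad
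m^*(\mO,k)=\min_{s\in[k,p]}\Big\{d(k/s)+s\log\frac{ep}{s}\Big\}.
\end{equation}
There are three main results.
\begin{enumerate}
\item For every $\mO$, the three pursuits recover all signals with $\|\mO\vx\|_0\le k$ from $O(m^*)$ Gaussian measurements (Theorem~\ref{thm:gauss}). The recovery is stable and uses no projection oracle. Table~\ref{tb:summary} lists some consequences.
\item For every list of positive singular values and every $2\le k\le n$, there are an operator and a fixed signal on which GALS and GALSR fail with a small constant times $m^*$ measurements (Theorem~\ref{thm:gals}). For tight frames with $p\le2n$, their worst-case requirement is thus $\Theta(\sqrt{nk\log(en/k)})$.
\item There are tight frames with $p\le2n$ on which GAP fails to recover a fixed signal from order $\sqrt{nk}/\log^3n$ measurements (Theorem~\ref{thm:gap}).
\end{enumerate}
In both lower bounds, every iterate has a relative error bounded below by an absolute constant. Already for $k=2$, the pursuits need $n^{1/2-o(1)}$ measurements on tight frames where $\ell_1$ minimization needs $O(\log n)$.

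\begin{table}[t]
\caption{Sufficient numbers of measurements for GAP, GALS and GALSR, up to constants}
\label{tb:summary}
\centering
\begin{tabular}{lll}
\toprule
Operator & Sampling & Measurements\\
\midrule
Frame with $\sigma_n^2\ge1/\kappa$ & Gaussian & $\sqrt{\kappa nk\log(ep/k)}$\\
Equal-norm tight frame & Gaussian & $k\log(ep/k)+\sqrt{(p-n)k\log(ep/k)}$\\
2D differences & Gaussian & $\sqrt{nk}\,\log(en/k)$\\
2D differences & Random Fourier & $\sqrt{nk}\,\log^2n$\\
\bottomrule
\end{tabular}
\end{table}

The guarantees build on two earlier ideas. The first is that an analysis problem can be rewritten as an augmented synthesis problem \cite{cjp}. The second is Zhang's analysis of OMP with extra iterations \cite{zhang}. His iteration bound contains the logarithm of a restricted condition number, which is large in our setting. To obtain matching bounds we count the iterations differently.

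\subsection{Organization}
Section~\ref{sec:pre} collects auxiliary lemmas. Section~\ref{sec:upper} develops the recovery guarantees, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:conc} discusses what remains open.

\subsection{Notation}
Vectors and matrices are in bold, $\vu(i)$ is an entry of $\vu$, and $\ve_i$ is a standard basis vector. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\dagger$ for the pseudo-inverse. The matrix $\mO_\Lam$ consists of the rows indexed by $\Lam$, and $\vz_S$ is $\vz$ with the entries outside $S$ set to zero. A tight frame satisfies $\mO^T\mO=\bm I$. A Gaussian matrix has $m$ rows and independent $\mathcal N(0,1/m)$ entries. The letters $C,c$ denote positive absolute constants that may change between occurrences. ``With high probability'' means with probability at least $1-Ce^{-cm}$. Finally, $\vr_t$ and $E_t$ are the values of $\vr$ and $E$ after $t$ removals, and
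\[
\VV=\{\mO\vh:\mM\vh=0\},\qquad \nu=\max_i\dist(\ve_i,\VV)^2\le1.
\]

\section{Preliminaries}\label{sec:pre}
The first three lemmas are proved in the Appendix. We begin with a geometric description of \eqref{eq:ls}. Part (b) is a form of the row removal formula of \cite{lg}.

\begin{lemma}[The residual as a projection]\label{lem:proj}
Let $\vz=\mO\vx'$, where $\mM\vx'=\vy$. Let $\mQ_\Lam$ be the orthogonal projection onto the space of vectors that are supported on $\Lam$ and orthogonal to $\VV$.
\begin{enumerate}
\item[(a)] We have $\vr=\mQ_\Lam\vz$. There is $\vv\in\RR^m$ such that
\begin{equation}\label{eq:dual}
\mO^T\vr=\mM^T\vv,\qquad E=\ip{\vr,\vz}=\ip{\vv,\vy}.
\end{equation}
\item[(b)] Removing a row with $\vr(i)=0$ leaves $E$ unchanged. Removing a row with $\vr(i)\ne0$ preserves the uniqueness of the minimizer in \eqref{eq:ls}, and lowers $E$ by
\[
\frac{\vr(i)^2}{\|\mQ_\Lam\ve_i\|^2}\ge\frac{\vr(i)^2}{\dist(\ve_i,\VV)^2}.
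\]
\item[(c)] Along any sequence of removals, the vectors $\vr_t-\vr_{t+1}$ are mutually orthogonal.
\end{enumerate}
\end{lemma}

The next inequality follows from the ``be the leader'' argument of online learning \cite{kv}.

\begin{lemma}\label{lem:prefix}
Let $a_1,\dots,a_k>0$, $A_j=\sum_{i\le j}a_i$ and $B_j=\sum_{i\le j}a_i^2$. Then $\sum_{j=1}^ka_jA_j/B_j\le2k$.
\end{lemma}

We also need a form of the Rademacher--Menshov maximal inequality \cite{ks}.

\begin{lemma}\label{lem:max}
Let the matrices $\bm B_j$ satisfy $\sum_j\|\bm B_j\vz\|^2\le b\|\vz\|^2$ for all $\vz\in\RR^p$. Along any sequence of removals that ends with $E=0$,
\[
\sum_j\max_{t\ge1}\|\bm B_j\vr_t\|^2\le(1+\lceil\log_2p\rceil)^2\,b\,E_1.
\]
\end{lemma}

The last lemma lists known facts. Part (a) is Gordon's escape theorem \cite[Ch.~9]{fr}. Part (b) follows from the standard singular value bounds and the general matrix deviation inequality \cite[Chs.~7 and 11]{hdp}. Part (c) is the restricted isometry property (RIP) \cite[Ch.~9]{fr}. Part (d) is the quotient property, which goes back to Gluskin \cite[Ch.~11]{fr}.

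\begin{lemma}[Gaussian matrices]\label{lem:facts}
Let $\mG\in\RR^{m\times N}$ be Gaussian, with $N>m$.
\begin{enumerate}
\item[(a)] If a set $\mathcal K$ of unit vectors satisfies $\mathbb E\sup_{\vh\in\mathcal K}\ip{\vg,\vh}\le\sqrt m/5$ for $\vg\sim\mathcal N(0,\bm I)$, then it misses $\ker\mG$ with probability at least $1-e^{-m/8}$.
\end{enumerate}
Each of the following holds with high probability.
\begin{enumerate}
\item[(b)] For all unit $\vv$, $\big|\|\mG^T\vv\|-\sqrt{N/m}\big|\le2$. For a fixed diagonal $\mD$ with $\|\mD\|\le1$ and all unit $\vv$, $\|\mD\mG^T\vv\|\ge\|\mD\|_F/\sqrt m-C$.
\item[(c)] $\frac12\|\vu\|\le\|\mG\vu\|\le\frac32\|\vu\|$ whenever $\|\vu\|_0\le c_0m/\log N$, where $c_0>0$ is an absolute constant.
\item[(d)] If $N\ge2m$, then $\|\mG^T\vv\|_\infty^2\ge c\,m^{-1}\log(eN/m)\|\vv\|^2$ for all $\vv$.
\end{enumerate}
\end{lemma}

\section{Performance guarantees for the analysis pursuits}\label{sec:upper}

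\subsection{A deterministic guarantee}
Our condition says that no vector of $\VV$ has almost all of its energy on few entries. Such subspaces are called spread in \cite{glr}.

\begin{df}\label{df:spread}
Let $0<\mu\le1$. The pair $(\mO,\mM)$ is $(s,\mu)$-spread if $\ker\mO\cap\ker\mM=\{0\}$ and
\begin{equation}\label{eq:spread}
\|\mO_\Lam\vh\|^2\ge\mu\|\mO\vh\|^2\qquad\text{for all }\vh\in\ker\mM\text{ and }|\Lam|\ge p-s.
\end{equation}
It is strongly $(s,\mu)$-spread if \eqref{eq:spread} holds with $\mu\|\vh\|^2$ on the right.
\end{df}

We measure model mismatch and noise by
\[
\epsilon=\min_{|S|\le k}\|(\mO\vx)_{S^c}\|+\|\mM^\dagger\vw\|.
\]

\begin{theorem}\label{thm:det}
Let $\tau\ge72\nu k/\mu$ be an integer, and let $(\mO,\mM)$ be $(\tau+k,\mu)$-spread. Run GAP or GALS for $\tau$ iterations, or GALSR with $|\Lam|=p-\tau$, halting earlier if $E=0$. Then, for all $\vx$ and $\vw$,
\[
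\|\mO(\xh-\vx)\|\le4\epsilon/\sqrt\mu,
\]
and $\xh=\vx$ if $\epsilon=0$. If the pair is strongly spread, then also $\|\xh-\vx\|\le4\epsilon/\sqrt\mu$.
\end{theorem}

\begin{proof}
Set $\vx'=\vx+\mM^\dagger\vw$ and $\vz=\mO\vx'$. Choose $S$ within the support of $\vz$ such that $|S|\le k$ and $\|\vz_{S^c}\|\le\epsilon$. We first show that GAP and GALS reach $E\le4\epsilon^2$ within $\tau$ iterations. Assume by contradiction that $E_t>4\epsilon^2$ for $0\le t\le\tau$, and perform one more iteration.

Let $S_t$ be the part of $S$ that remains in $\Lam$ after $t$ removals, and let $k_t=|S_t|$. Order $S$ so that each $S_t$ consists of its first $k_t$ elements. Let $a_j$ be the magnitudes of $\vz$ on $S$ in this order, and define $A_j,B_j$ as in Lemma~\ref{lem:prefix}.

By \eqref{eq:dual}, $E_t\le\|\vr_t\|_\infty A_{k_t}+\epsilon\sqrt{E_t}$, so $\|\vr_t\|_\infty A_{k_t}\ge E_t/2$. By Lemma~\ref{lem:proj}(b), the GAP choice lowers the residual by at least $\|\vr_t\|_\infty^2/\nu$. The GALS choice lowers it at least as much. Hence
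\begin{equation}\label{eq:step}
1\le4\nu A_{k_t}^2\Delta_t,\qquad\Delta_t=\frac{E_t-E_{t+1}}{E_t^2}.
\end{equation}

Next we bound $E_t$ from below. For some $\vh\in\ker\mM$ we have $\|\mQ_\Lam\vz_S\|^2=P^2+R^2$, where $P=\|(\vz+\mO\vh)_{S_t}\|$ and $R=\|\mO_{\Lam\setminus S}\vh\|$. Condition \eqref{eq:spread} gives $\|(\mO\vh)_{S_t}\|^2\le(1/\mu-1)R^2$. By the triangle and Cauchy--Schwarz inequalities,
\[
\sqrt{B_{k_t}}\le P+\sqrt{1/\mu-1}\,R\le\|\mQ_\Lam\vz_S\|/\sqrt\mu.
\]
Since $\|\mQ_\Lam\vz_S\|\le\sqrt{E_t}+\epsilon\le\frac32\sqrt{E_t}$, we get
\begin{equation}\label{eq:floor}
E_t\ge\tfrac49\mu B_{k_t}.
\end{equation}

Fix $j$, and let $t_j\le\tau$ be the last time at which $k_t\ge j$. We have $\Delta_t\le1/E_{t+1}-1/E_t$ for $t<t_j$, and $\Delta_{t_j}\le1/E_{t_j}$. Together with \eqref{eq:floor}, this gives
\[
\sum_{t\le t_j}\Delta_t\le\frac2{E_{t_j}}\le\frac9{2\mu B_j}.
\]
Now sum \eqref{eq:step} over $0\le t\le\tau$, using $A_{k_t}^2\le2\sum_{j\le k_t}a_jA_j$ and Lemma~\ref{lem:prefix}:
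\[
\tau+1\le8\nu\sum_ja_jA_j\sum_{t\le t_j}\Delta_t\le\frac{36\nu}{\mu}\sum_j\frac{a_jA_j}{B_j}\le\frac{72\nu k}{\mu}.
\]
This contradicts the choice of $\tau$.

A replacement never increases $E$, so all three algorithms end with $E\le4\epsilon^2$ and $|\Lam|\ge p-\tau$. The vector $\vh=\xh-\vx'$ lies in $\ker\mM$ and satisfies $\|\mO_{\Lam\setminus S}\vh\|\le3\epsilon$. The claims follow from Definition~\ref{df:spread} and $\|\vx'-\vx\|\le\epsilon$.
\end{proof}

When $\epsilon=0$, GAP and GALS need no knowledge of $k$ or $\mu$, since they can be run until $E=0$. They may remove many more than $k$ rows on the way.

\subsection{Guarantees for random measurements}

\begin{lemma}\label{lem:spread}
Let $0<\lambda\le1$, and let $1\le s\le p$ be an integer. If $\mM$ is Gaussian and $m\ge C(d(\lambda)+s\log(ep/s))$, then $(\mO,\mM)$ is strongly $(s,\lambda)$-spread with high probability.
\end{lemma}

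\begin{proof}
Fix $\Lam$ of size $p-s$ and put $\bm H=\mO_\Lam^T\mO_\Lam+\lambda\bm I$. The unit vectors with $\|\mO_\Lam\vh\|^2\le\lambda$ lie in the ellipsoid $\vh^T\bm H\vh\le2\lambda$. For this set, the expectation in Lemma~\ref{lem:facts}(a) is therefore at most $(2\lambda\operatorname{tr}\bm H^{-1})^{1/2}$.

The matrices $\lambda\bm H^{-1}$ and $\lambda(\mO^T\mO+\lambda\bm I)^{-1}$ have eigenvalues in $[0,1]$, and their difference has rank at most $s$. Thus $\lambda\operatorname{tr}\bm H^{-1}\le d(\lambda)+s$. Apply Lemma~\ref{lem:facts}(a) and a union bound over the at most $(ep/s)^s$ sets $\Lam$.
\end{proof}

\begin{theorem}[Guarantee for an arbitrary operator]\label{thm:gauss}
Let $k\le s\le p$, and let $\mM$ be Gaussian with
\[
m\ge C\big(d(k/s)+s\log(ep/s)\big).
\]
With high probability, GAP, GALS and GALSR, run as in Theorem~\ref{thm:det} with $\tau=\lceil72s\rceil$, satisfy
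\[
\|\xh-\vx\|\le4\sqrt{s/k}\;\epsilon\qquad\text{for all }\vx\text{ and }\vw.
\]
In particular, $Cm^*(\mO,k)$ noiseless measurements suffice to recover exactly all $\vx$ with $\|\mO\vx\|_0\le k$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:spread} with $\lambda=k/s$ and order $\min(p,\tau+k)\le74s$. Then apply Theorem~\ref{thm:det}, using $\nu\le1$.
\end{proof}

\begin{corollary}[Frames]\label{cor:frame}
Let $\mM$ be Gaussian with $m\le n/16$, and write $J=\log(ep/k)$. For a suitable $\tau$, each of the following holds with high probability for the three pursuits and all $\vx$ with $\|\mO\vx\|_0\le k$.
\begin{enumerate}
\item[(a)] If $\sigma_n^2\ge1/\kappa$ and $m\ge C\sqrt{\kappa nkJ}$, then $\|\xh-\vx\|\le C\sqrt\kappa\|\vw\|$.
\item[(b)] If $\mO$ is a tight frame whose rows have squared norms at least $1-\rho$, and $m\ge C(kJ+\sqrt{\rho nkJ})$, then $\|\xh-\vx\|\le C\|\vw\|$.
\end{enumerate}
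\end{corollary}

\begin{proof}
Lemma~\ref{lem:facts}(b) gives $\|\mM^\dagger\|\le2\sqrt{m/n}$. For (a), note that $d(\lambda)\le\kappa n\lambda$, and take $s$ to be a large constant times $\kappa nk/m$ in Theorem~\ref{thm:gauss}.

For (b), Gaussian concentration and a union bound show that, with high probability, every row $\bm\omega_i$ satisfies $\|\mM\bm\omega_i\|\le2$. Therefore
\[
\dist(\ve_i,\VV)^2=1-\|\bm\omega_i\|^2+\|\mM^\dagger\mM\bm\omega_i\|^2\le\rho+16m/n.
\]
With $\mu=cm/n$ we may thus take $\tau+k\le C(k+\rho nk/m)$ in Theorem~\ref{thm:det}. Lemma~\ref{lem:spread} supplies the required property.
\end{proof}

An equal-norm tight frame has $\rho n\le p-n$. If its rows are also in general position, every nonzero signal has $k>p-n$, and part (b) requires only $O(k\log(ep/k))$ measurements. This agrees with the good results reported for random tight frames in \cite{nam,lg}.

\begin{corollary}[Images]\label{cor:tv}
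Let $\mO$ be the circular 2D difference operator on $\sqrt n\times\sqrt n$ images, and let $k\le n$. In either of the following cases, the three pursuits recover all images with $\|\mO\vx\|_0\le k$ exactly from noiseless measurements.
\begin{enumerate}
\item[(a)] With high probability, if $\mM$ is Gaussian and $m\ge C\sqrt{nk}\log(en/k)$.
\item[(b)] With probability at least $1-1/n$, if we sample the zero frequency and a uniformly random set of $m\ge C\sqrt{nk}\log^2n$ Fourier coefficients.
\end{enumerate}
\end{corollary}

\begin{proof}
At frequency $(a,b)$, with $|a|,|b|\le\sqrt n/2$, the normalized eigenvalue is at least
\[
\tfrac12\big(\sin^2(\pi a/\sqrt n)+\sin^2(\pi b/\sqrt n)\big)\ge2(a^2+b^2)/n.
\]
Grouping the frequencies by $j=\max(|a|,|b|)$ gives
\[
d(\lambda)\le1+\sum_{1\le j\le\sqrt n/2}\frac{8jn\lambda}{n\lambda+2j^2}\le1+Cn\lambda\log(e/\lambda).
\]
Taking $s=\sqrt{nk}$ in Theorem~\ref{thm:gauss} proves (a).

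In (b), $\mM$ is a real matrix of full row rank that expresses the same constraints as the samples. Let $\bm F$ be the random partial Fourier matrix with unit-norm columns, so that $\|\bm F\|^2=n/m$. With the stated probability, it has the RIP of order $s=\lceil218nk/m\rceil$ with constant $1/2$, because $m\ge Cs\log^4n$ \cite{rv}, \cite[Ch.~12]{fr}. For $\vu\in\ker\bm F$ and $|T|\le s$,
\[
\|\vu_T\|^2\le2\|\bm F\vu_{T^c}\|^2\le(2n/m)\|\vu_{T^c}\|^2.
\]
Circular differences are diagonal in the Fourier basis, so both directional differences of any $\vh\in\ker\mM$ lie in $\ker\bm F$. The zero frequency excludes nonzero constant images from $\ker\mM$. The pair is therefore $(s,m/(3n))$-spread, and Theorem~\ref{thm:det} applies.
\end{proof}

\section{Lower bounds for the analysis pursuits}\label{sec:lower}
In this section $\vw=0$ and $\vx=\ve_1$. The operator is fixed before the Gaussian matrix $\mM$ is drawn.

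\subsection{The least-residual techniques}
Removing a row gains little while a copy of it remains in $\Lam$. This is enough to mislead the least-residual rule.

\begin{theorem}[Sharpness for GALS and GALSR]\label{thm:gals}
There is an absolute constant $c_*>0$ with the following property. Let $1=\sigma_1\ge\dots\ge\sigma_n>0$ and $2\le k\le n$. Let $\mO$ consist of $k$ copies of $\ve_1^T/\sqrt k$ and the rows $\sigma_j\ve_j^T$, $2\le j\le n$. It has singular values $\sigma_j$, and $\|\mO\vx\|_0=k$. If
\[
\log n\le m\le c_*m^*(\mO,k),
\]
then with high probability every estimate produced by GALS or GALSR, for any prescribed size of $\Lam$, satisfies $\|\xh-\vx\|\ge1/2$.
\end{theorem}

\begin{proof}
Here $p\le2n$ and $m^*\le n+p$, so $m\le3c_*n$. Let $s$ be the smallest number in $[k,p]$ with $s\log(ep/s)\ge m$, and let $\lambda=k/s$. We claim that
\begin{equation}\label{eq:sd}
s\ge\frac{m}{4\log(ep/m)},\qquad d(\lambda)\ge\frac m{6c_*}.
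\end{equation}
The first bound holds because $s\log(ep/s)$ increases on $(0,p]$ and is less than $m$ at the displayed value. For the second, if $s=k$ then $d(\lambda)\ge n/2$. Otherwise $s\log(ep/s)=m$, and $d(\lambda)\ge m^*-m$.

Let $\mD$ be diagonal with entries $(\lambda/(\sigma_j^2+\lambda))^{1/2}$. By Lemma~\ref{lem:facts}(b) and \eqref{eq:sd}, for small $c_*$ we have $\|(\mM\mD)^\dagger\|^2\le4m/d(\lambda)\le24c_*$ with high probability. Since $m\ge\log n$, also $\|\mM\ve_j\|\le3$ for all $j$ with high probability. The vectors $\vu_j=\mD(\mM\mD)^\dagger\mM\ve_j$ then satisfy
\begin{equation}\label{eq:uj}
\mM\vu_j=\mM\ve_j,\qquad\|\mO\vu_j\|^2\le216c_*\lambda,
\end{equation}
where we used $\|\mO\mD\|^2\le\lambda$.

Consider any $\Lam$ that contains all $k$ copies and has $E>0$, and let $\vv\ne0$ be as in \eqref{eq:dual}. The copies share one value of $\vr$, which equals $E/\sqrt k\le3\|\vv\|/\sqrt k$. For two copies $i,i'$, the vector $\ve_i-\ve_{i'}$ is in the range of $\mQ_\Lam$, so $\|\mQ_\Lam\ve_i\|^2\ge1/2$. Removing a copy therefore lowers $E$ by at most $18\|\vv\|^2/k$.

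On the row $\sigma_j\ve_j^T$, the value of $\vr$ is $\ip{\mM\ve_j,\vv}/\sigma_j$. In particular, this row is still in $\Lam$ if $\ip{\mM\ve_j,\vv}\ne0$. Since $\mO(\ve_j-\vu_j)/\sigma_j\in\VV$, its standard basis vector is within $\|\mO\vu_j\|/\sigma_j$ of $\VV$. Apply Lemma~\ref{lem:facts}(d) to the last $n-1$ columns of $\mM$. By Lemma~\ref{lem:proj}(b) and \eqref{eq:sd}, the best of these rows lowers $E$ by at least
\[
\max_{j\ge2}\frac{\ip{\mM\ve_j,\vv}^2}{216c_*\lambda}\ge\frac{c\,s\log(ep/m)}{c_*mk}\|\vv\|^2\ge\frac{c}{4c_*}\cdot\frac{\|\vv\|^2}{k}.
\]
For small $c_*$, this exceeds the gain from removing a copy.

The comparison holds for all such $\Lam$ simultaneously, so neither algorithm ever removes a copy. Consequently $\xh(1)^2\le E\le\|\mO\vu_1\|^2\le1/4$ for every estimate.
\end{proof}

\begin{corollary}
For $2\le k\le n$ there is a tight frame with $p\le2n$ on which GALS and GALSR fail with high probability whenever $\log n\le m\le c\sqrt{nk\log(en/k)}$.
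\end{corollary}

\begin{proof}
Take all $\sigma_j=1$, so that $d(k/s)\ge nk/(2s)$. If $s\ge n^{3/4}k^{1/4}$, then $s\ge c\sqrt{nk\log(en/k)}$. Otherwise $\log(ep/s)\ge\frac14\log(en/k)$, and the arithmetic--geometric mean inequality gives the same lower bound for the expression in \eqref{eq:mstar}.
\end{proof}

\subsection{The greedy analysis pursuit}
The preceding proof exploits the denominator in Lemma~\ref{lem:proj}(b), which GAP ignores. A different frame is needed for GAP.

\begin{theorem}[Sharpness for GAP]\label{thm:gap}
There are absolute constants $C,c_*>0$ with the following property. If $2\le k\le m$ and
\[
C\log n\le m\le c_*\sqrt{nk}/\log^3n,
\]
then there is a tight frame $\mO$ with $p\le2n$ and $\|\mO\vx\|_0=k$ such that, with high probability, every estimate produced by GAP satisfies $\|\xh-\vx\|\ge1/400$.
\end{theorem}

In this frame, the first removal is correct, but it moves residual energy into many small groups of rows, which we call cells. GAP then removes a chain of rows from most cells, leaving an almost unpenalized direction in each. These directions amplify the random part of the residual. From then on, some wrong row always outweighs the remaining correct ones.

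\subsubsection{Construction}
Put $\lambda=m/n$, $\delta=1/200$ and $\gamma=\sqrt{1-\delta^2}$. We choose a large absolute constant $K$ below, and then take $c_*$ small in terms of $K$. Let $L$ be the largest integer for which $\theta=(3/4)^L$ satisfies $\theta^2\ge K\lambda\log^6n$. The hypotheses give $\lambda\log^6n\le c_*^2k/m\le c_*^2$, and hence
\begin{equation}\label{eq:param}
1\le L\le C\log n,\qquad K\lambda\log^6n\le\theta^2\le2Kc_*^2k/m.
\end{equation}

A \emph{cell} consists of $L$ \emph{key} rows and $L+1$ blocks of $49$ rows each. Let $\vf_1,\dots,\vf_L$ be the standard basis vectors of the keys. Let $\bm o_1,\dots,\bm o_{L+1}$ be the indicator vectors of the blocks, divided by $7$. For $1\le i\le L$, set
\[
\bm\alpha_i=\frac{3\vf_i+4\bm o_i}5,\qquad\bm\beta_i=\frac{3\bm o_i-4\vf_i}5,\qquad\bm\beta_{L+1}=\bm o_{L+1},\qquad\vq_i=\bm\alpha_i+\bm\beta_{i+1}.
\]
The $\bm\alpha_i$ and $\bm\beta_i$ form an orthonormal basis of $\mathcal U=\operatorname{span}\{\vf_i,\bm o_i\}$. Let $\mPs$ have the $L+1$ columns $\bm\beta_1$ and $(\bm\alpha_i-\bm\beta_{i+1})/\sqrt2$, $1\le i\le L$. They are an orthonormal basis of the orthogonal complement of the $\vq_i$ in $\mathcal U$.

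The rows of $\mO$ are of four kinds:
\begin{itemize}
\item one \emph{switch} row, with standard basis vector $\vf_0$;
\item $k-1$ \emph{hidden} rows, with normalized indicator vector $\bm\pi$;
\item the rows of $N=16m$ disjoint cells;
\item $n-2-N(L+1)$ \emph{bulk} rows.
\end{itemize}
Let $\bm\chi$ be the sum of all the vectors $\vq_i$ of all cells, divided by $\sqrt{2NL}$. The first two columns of $\mO$ are
\[
\mO\ve_1=\gamma\vf_0+\delta\bm\pi,\qquad\mO\ve_2=\sqrt{1-\lambda}\,(\delta\vf_0-\gamma\bm\pi)+\sqrt\lambda\,\bm\chi.
\]
The other columns are those of $\mPs$ in each cell, and the standard basis vectors of the bulk rows. We refer to the corresponding coordinates of $\RR^n$ as cell and bulk coordinates. The $n$ columns are orthonormal, and $\|\mO\ve_1\|_0=k$. For small $c_*$, we have $p\le2n$ and there are at least $n/2$ bulk rows.

A cell is at \emph{stage} $\ell\in\{0,\dots,L\}$ if the rows removed from it are exactly its first $\ell$ keys.

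\begin{lemma}[Properties of a cell]\label{lem:cell}
Let $0\le\ell\le L$.
\begin{enumerate}
\item[(a)] For every $\vg\in\RR^{L+1}$, exactly one $\bm\zeta\in\mathcal U$ satisfies $\mPs^T\bm\zeta=\vg$, $\bm\zeta\perp\vf_i$ for $i\le\ell$, and $\bm\zeta\perp\vq_i$ for $i>\ell$. It obeys $\|\bm\zeta\|\le5\|\vg\|/\theta$.
\item[(b)] At stage $\ell$, the restriction of $\mPs\vu$ to the remaining rows has norm at least $\theta\|\vu\|/5$, for all $\vu$.
\item[(c)] If $\ell<L$, then $\sum_{i>\ell}\vq_i$ equals $3/5$ on key $\ell+1$ and has magnitude at most $1/5$ on every other row.
\item[(d)] There is a unit vector $\vu^*$ such that $\mPs\vu^*$ has $\ell_1$ norm at most $6\theta$ outside the keys.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\bm\zeta=\sum a_i\bm\alpha_i+\sum b_i\bm\beta_i$ and $\vg=(g_0,\dots,g_L)$. The conditions in (a) are equivalent to $b_1=g_0$ and
\[
a_i=\tfrac43b_i,\quad b_{i+1}=\tfrac43b_i-\sqrt2g_i\quad(i\le\ell),\qquad
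a_i=-b_{i+1}=g_i/\sqrt2\quad(i>\ell).
\]
These equations determine $\bm\zeta$. For $i\le\ell$, the Cauchy--Schwarz inequality bounds both $a_i^2$ and $b_{i+1}^2$ by $\frac{32}7(\frac{16}9)^i\|\vg\|^2$. The squares of the other coefficients sum to at most $\|\vg\|^2$. Thus $\|\bm\zeta\|^2\le22\|\vg\|^2/\theta^2$.

For (b), take $\vg=\vu$ in (a). Then $\|\vu\|^2=\ip{\bm\zeta,\mPs\vu}$, and $\bm\zeta$ vanishes on the removed rows.

In (c), the later keys have the value $-1/5$, and the block rows have values in $\{0,\frac4{35},\frac15,\frac17\}$.

For (d), the vector $\sum_{i=1}^L(3/4)^{i-1}\vf_i-\frac45\theta\,\bm o_{L+1}$ is orthogonal to every $\vq_i$, so it is in the range of $\mPs$. Its norm is at least $1$, and its $\ell_1$ norm outside the keys is $28\theta/5$. Normalizing it gives $\mPs\vu^*$.
\end{proof}

\subsubsection{The run of GAP}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
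Let $\mM_{\rm bulk}$ and $\mM_{\rm cell}$ contain the columns of $\mM$ at the bulk and cell coordinates. Let $\vu_j^*\in\RR^n$ be the copy of $\vu^*$ in cell $j$. By Lemma~\ref{lem:facts}(b), with high probability, for all $\vv$,
\begin{equation}\label{eq:events}
\|\mM\|\le\frac2{\sqrt\lambda},\qquad
\|\mM_{\rm bulk}^T\vv\|\ge\frac{\|\vv\|}{2\sqrt\lambda},\qquad
\|\mM_{\rm cell}\|\le8\sqrt L,\qquad
\sum_{j=1}^N\ip{\mM\vu_j^*,\vv}^2\ge4\|\vv\|^2.
\end{equation}
We also assume the RIP of Lemma~\ref{lem:facts}(c), whose order $s_0=c_0m/\log n$ is at least $6$. These bounds imply that the projection $\bm P=\mM^\dagger\mM$ satisfies
\begin{equation}\label{eq:lev}
\lambda/16\le\|\bm P\ve_i\|^2\le9\lambda\qquad\text{for all }i.
\end{equation}
We follow the full run, which ends at $E=0$, and show that it never removes a hidden row.

\emph{Step 1: The switch is removed first.}
The initial estimate is $\bm P\vx=E_0\vx+\sqrt{E_0-E_0^2}\,\bm\xi$, where $E_0=\|\bm P\vx\|^2$. By rotation invariance, $\bm\xi$ is uniform on the unit sphere of $\vx^\perp$. The rows of $\mO$ have norm at most $1$ and $m\ge C\log n$. Concentration on the sphere and a union bound therefore give $\|\mO\bm\xi\|_\infty\le\sqrt\lambda/40$ with high probability. By \eqref{eq:lev}, $\|\vr_0-E_0\mO\vx\|_\infty\le E_0/10$, so GAP selects the switch.

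By \eqref{eq:events}, some $\vu$ supported on the bulk has $\mM\vu=\mM\ve_2$ and $\|\vu\|\le3\sqrt\lambda$. Put $b=\delta/(\gamma\sqrt{1-\lambda})\le2\delta$. The vector $\ve_1+b(\ve_2-\vu)$ is feasible in \eqref{eq:ls} and is orthogonal to the hidden rows. Hence
\begin{equation}\label{eq:E1}
E_t\le10\lambda b^2\le49\delta^2\lambda\qquad(t\ge1).
\end{equation}
For $t\ge1$, as long as all hidden rows remain, \eqref{eq:dual} gives $E=\delta\ip{\vr,\bm\pi}$. The hidden rows are identical, so
\begin{equation}\label{eq:hidden}
\delta\xh(1)-\gamma\sqrt{1-\lambda}\,\xh(2)=\frac E\delta,\qquad
\vr(i)=\frac E{\delta\sqrt{k-1}}\quad\text{on each hidden row}.
\end{equation}

\emph{Step 2: Few cells are ever strongly perturbed.}
Let $\vg_{j,t}$ be the restriction of $\mO^T\vr_t=\mM^T\vv_t$ to the coordinates of cell $j$. On the bulk rows, $\vr_t$ equals $\mM_{\rm bulk}^T\vv_t$. Thus $(\vg_{j,t})_j$ is obtained by applying $\mM_{\rm cell}^T(\mM_{\rm bulk}^T)^\dagger$ to the bulk part of $\vr_t$. This map does not depend on $t$, and its norm is at most $16\sqrt{L\lambda}$. Lemma~\ref{lem:max} and \eqref{eq:E1} give
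\[
\sum_j\max_{t\ge1}\|\vg_{j,t}\|^2\le CL\lambda^2\log^2n.
\]
Set
\[
\eta_0=\frac\delta2\sqrt{\frac\lambda{2NL}}=\frac{\delta}{2\sqrt{32nL}}.
\]
Call cell $j$ \emph{quiet} if $\max_{t\ge1}\|\vg_{j,t}\|<\theta\eta_0/25$, and \emph{noisy} otherwise. By \eqref{eq:param}, the number of coordinates in noisy cells is at most
\begin{equation}\label{eq:noisy}
(L+1)\frac{CL\lambda^2\log^2n}{\theta^2\eta_0^2}\le\frac{Cm\lambda\log^5n}{\theta^2}\le\frac{Cm}{K\log n}\le\frac{s_0}3,
\end{equation}
provided that $K$ is large.

\emph{Step 3: The second coordinate of the estimate stays large.}
Call the state after $t\ge1$ removals \emph{regular} if all hidden rows remain, every quiet cell is at some stage, and each removed bulk row had $|\vr(i)|\ge2\eta_0/5$ when it was removed. The state at $t=1$ is regular. We claim that $\xh(2)\ge\delta/2$ in every regular state.

The standard basis vector of a bulk row is $\mO\ve_i$ for a bulk coordinate $i$. Its squared distance from $\VV$ is $\|\bm P\ve_i\|^2\le9\lambda$. By Lemma~\ref{lem:proj}(b), each bulk removal has lowered $E$ by at least $c\eta_0^2/\lambda$. In view of \eqref{eq:E1}, the number of these removals is at most $C\lambda^2/\eta_0^2\le Cm\lambda L\le s_0/3$.

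Split $\xh-\vx\in\ker\mM$ as $\vh_1+\vh_2+\vh_3$. Here $\vh_2$ is supported on the quiet cells, $\vh_3$ on the bulk coordinates whose rows remain, and $\vh_1$ on all other coordinates. By the preceding count and \eqref{eq:noisy}, $\|\vh_1\|_0\le s_0$. Also $|\xh(2)|\le\|\vh_1\|$.

We have $\|\vh_3\|\le\sqrt E\le7\delta\sqrt\lambda$, so $\|\mM\vh_3\|\le14\delta$. On the remaining rows of the quiet cells, $\mO\vh_2$ equals $\vr-\sqrt\lambda\,\xh(2)\bm\chi$. Lemma~\ref{lem:cell}(b), \eqref{eq:events} and \eqref{eq:param} then give, for large $K$,
\[
\|\mM\vh_2\|\le\frac{40\sqrt{L\lambda}}\theta\big(7\delta+|\xh(2)|\big)\le\frac{7\delta+\|\vh_1\|}4.
\]
By the RIP,
\[
\tfrac12\|\vh_1\|\le\|\mM\vh_2\|+\|\mM\vh_3\|\le\tfrac14\big(7\delta+\|\vh_1\|\big)+14\delta.
\]
Thus $\|\vh_1\|\le63\delta$, and $\xh(1)\ge2/3$. Now \eqref{eq:E1} and \eqref{eq:hidden} yield $\xh(2)\ge\delta(2/3-49\lambda)\ge\delta/2$, as claimed.

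\emph{Step 4: All keys of the quiet cells are removed.}
In a regular state, let $\eta=\xh(2)\sqrt{\lambda/(2NL)}$, so that $\eta\ge\eta_0$. Consider a quiet cell $j$ at stage $\ell$. The restriction of $\vr$ to this cell lies in $\mathcal U$ and vanishes on the first $\ell$ keys. It is mapped to $\vg_{j,t}$ by $\mPs^T$. For $i>\ell$, the vector $\vq_i$ involves no removed row, so $\ip{\vr,\vq_i}=\ip{\mO\xh,\vq_i}=2\eta$. By Lemma~\ref{lem:cell}(a), the restriction equals
\[
\eta\sum_{i>\ell}\vq_i+\bm\zeta,\qquad\|\bm\zeta\|<\eta/5.
\]
By Lemma~\ref{lem:cell}(c), key $\ell+1$, if it exists, has $|\vr(i)|>2\eta/5$. Every other row of the cell has $|\vr(i)|<2\eta/5$.

On the hidden rows, \eqref{eq:E1} and \eqref{eq:hidden} give
\[
\frac{\vr(i)^2}{\eta_0^2}\le\frac{C\lambda^2nL}k=\frac{Cm^2L}{nk}\le Cc_*^2,
\]
so these rows also have $|\vr(i)|<2\eta/5$.

Suppose that some quiet cell is at a stage below $L$. Then $E>0$, and GAP removes a row with $|\vr(i)|>2\eta/5$. This row is the next key of a quiet cell, a row of a noisy cell, or a bulk row. In each case the next state is regular. The run therefore reaches a state in which all quiet cells have lost all their keys, while all hidden rows remain.

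\emph{Step 5: The hidden rows are never selected afterwards.}
Consider this state, or any later one in which all hidden rows remain, and suppose that $E>0$. Then $\vv\ne0$. For a quiet cell $j$, Lemma~\ref{lem:cell}(d) gives
\[
|\ip{\mM\vu_j^*,\vv}|=|\ip{\mO\vu_j^*,\vr}|\le6\theta\|\vr\|_\infty.
\]
The vectors $\vu_j^*$ of the noisy cells are orthonormal and together use at most $s_0$ coordinates. By the RIP, they contribute at most $\frac94\|\vv\|^2$ to the last sum in \eqref{eq:events}. Hence $16m\cdot36\theta^2\|\vr\|_\infty^2\ge\|\vv\|^2$, that is,
\[
\|\vr\|_\infty\ge\frac{\|\vv\|}{24\theta\sqrt m}.
\]
On the other hand, $E=\ip{\vv,\vy}\le\frac32\|\vv\|$. By \eqref{eq:hidden}, a hidden row has $|\vr(i)|\le300\|\vv\|/\sqrt{k-1}$. Since $\theta^2m\le2Kc_*^2k$, this is strictly less than $\|\vr\|_\infty$ for small $c_*$. By induction, no hidden row is ever removed.

Consequently, for every $t\ge1$,
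\[
\|\xh-\vx\|\ge|\ip{\mO(\xh-\vx),\bm\pi}|=\delta-E_t/\delta\ge\delta/2=1/400.
\]
The initial estimate has $\|\xh-\vx\|^2=1-E_0\ge1-9\lambda$, which completes the proof.
\end{proof}

\section{Conclusion}\label{sec:conc}
GAP, GALS and GALSR have uniform recovery guarantees for every analysis operator, governed by the quantity $m^*(\mO,k)$. For tight frames with $p\le2n$, the worst-case number of Gaussian measurements is $\sqrt{nk}$ up to logarithmic factors for all three algorithms. It is exactly of order $\sqrt{nk\log(en/k)}$ for the two least-residual ones. The near-optimality of OMP therefore does not carry over to redundant analysis operators, and replacement does not restore it.

Two questions remain open. The logarithmic factors in our bounds for GAP do not match. Also, our lower bounds use constructed operators, and the one for GAP depends on $m$. They do not decide whether the local structure of 2D differences allows these pursuits to succeed with fewer measurements than Corollary~\ref{cor:tv} requires.

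\begin{thebibliography}{99}
\bibitem{lg} G.~Leibovitz and R.~Giryes, ``Efficient least residual greedy algorithms for sparse recovery,'' arXiv:2004.06661, 2020.
\bibitem{emr} M.~Elad, P.~Milanfar and R.~Rubinstein, ``Analysis versus synthesis in signal priors,'' \emph{Inverse Problems}, vol.~23, 2007.
\bibitem{nam} S.~Nam, M.~E. Davies, M.~Elad and R.~Gribonval, ``The cosparse analysis model and algorithms,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~34, 2013.
\bibitem{cenr} E.~J. Cand\`es, Y.~C. Eldar, D.~Needell and P.~Randall, ``Compressed sensing with coherent and redundant dictionaries,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~31, 2011.
\bibitem{nw} D.~Needell and R.~Ward, ``Stable image reconstruction using total variation minimization,'' \emph{SIAM J. Imaging Sci.}, vol.~6, 2013.
\bibitem{tdiht} R.~Giryes, ``A greedy algorithm for the analysis transform domain,'' arXiv:1309.7298, 2013.
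\bibitem{xf} S.~Xu and Z.~Fan, ``Iterative alpha expansion for estimating gradient-sparse signals from linear measurements,'' arXiv:1905.06097, 2019.
\bibitem{gnegd} R.~Giryes, S.~Nam, M.~Elad, R.~Gribonval and M.~E. Davies, ``Greedy-like algorithms for the cosparse analysis model,'' \emph{Linear Algebra Appl.}, vol.~441, 2014.
\bibitem{zhang} T.~Zhang, ``Sparse recovery with orthogonal matching pursuit under RIP,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
\bibitem{cjp} N.~Cleju, M.~G. Jafari and M.~D. Plumbley, ``Analysis-based sparse reconstruction with synthesis-based solvers,'' arXiv:1204.5347, 2012.
\bibitem{kv} A.~Kalai and S.~Vempala, ``Efficient algorithms for online decision problems,'' \emph{J. Comput. Syst. Sci.}, vol.~71, 2005.
\bibitem{ks} B.~S. Kashin and A.~A. Saakyan, \emph{Orthogonal Series}. American Mathematical Society, 1989.
\bibitem{fr} S.~Foucart and H.~Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
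\bibitem{hdp} R.~Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{glr} V.~Guruswami, J.~R. Lee and A.~Razborov, ``Almost Euclidean subspaces of $\ell_1^N$ via expander codes,'' \emph{Combinatorica}, vol.~30, 2010.
\bibitem{rv} M.~Rudelson and R.~Vershynin, ``On sparse reconstruction from Fourier and Gaussian measurements,'' \emph{Comm. Pure Appl. Math.}, vol.~61, 2008.
\end{thebibliography}

\appendix[Proofs]

\subsection{Proof of Lemma~\ref{lem:proj}}
\begin{proof}
The range of $\mQ_\Lam$ is the orthogonal complement of $\mathcal W_\Lam=\VV+\operatorname{span}\{\ve_i:i\notin\Lam\}$. Problem \eqref{eq:ls} finds the shortest vector in $\vz+\mathcal W_\Lam$, so $\vr=\mQ_\Lam\vz$. Since $\vr\perp\VV$, the vector $\mO^T\vr$ is orthogonal to $\ker\mM$. This gives (a).

Removing row $i$ enlarges $\mathcal W_\Lam$ by the orthogonal direction $\mQ_\Lam\ve_i$, and $\ip{\vz,\mQ_\Lam\ve_i}=\vr(i)$. This gives the change in $E$. The inequality in (b) follows from $\VV\subseteq\mathcal W_\Lam$. If $\vh\in\ker\mM$ and $\mO_{\Lam\setminus\{i\}}\vh=0$, then $0=\ip{\vr,\mO\vh}=\vr(i)(\mO\vh)(i)$. For $\vr(i)\ne0$ this forces $\mO_\Lam\vh=0$, so uniqueness is preserved. Part (c) holds because the spaces $\mathcal W_\Lam$ are nested.
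\end{proof}

\subsection{Proof of Lemma~\ref{lem:prefix}}
\begin{proof}
Let $F_0=0$ and $F_j=A_j^2/B_j=\max_\xi(2\xi A_j-\xi^2B_j)$. Put $u_j=a_jA_j/B_j$. Using $\xi=A_j/B_j$ as a candidate for $F_{j-1}$ gives $F_j-F_{j-1}\le2u_j-u_j^2$. Summing over $j$ gives $\sum u_j^2\le2\sum u_j$. Hence $(\sum u_j)^2\le k\sum u_j^2\le2k\sum u_j$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:max}}
\begin{proof}
Let $J=1+\lceil\log_2p\rceil$, and pad the increments $\vr_t-\vr_{t+1}$, $t\ge1$, with zeros to a sequence of length $2^{J-1}$. For a dyadic interval $I$, let $\bm d_I$ be the sum of its increments. Since the run ends at zero, each $\vr_t$ is a sum of at most $J$ vectors $\bm d_I$. Therefore
\[
\sum_j\max_{t\ge1}\|\bm B_j\vr_t\|^2\le J\sum_j\sum_I\|\bm B_j\bm d_I\|^2\le Jb\sum_I\|\bm d_I\|^2.
\]
By Lemma~\ref{lem:proj}(c), the intervals of each of the $J$ lengths contribute $E_1$ to the last sum.
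\end{proof}

\end{document}
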